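\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\title{Sharp Stable Central Limit Theorems for Lag Martingale Difference Arrays: Diverging, Unequal, and Random Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\pto}{\overset{\mathrm{p}}{\to}}
\newcommand{\cond}[1]{\textup{(#1)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{externaltheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

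\begin{document}
\maketitle

\begin{abstract}
Estimation errors for lagged causal effects form lag martingale difference arrays: each variate is centered given a past that ends some time before it is observed.
Dempsey and Huch proved a stable central limit theorem (CLT) for such arrays under a Lyapunov condition of order $2+\delta$, $0<\delta\le2$, inflated by the power $3+3\delta/2$ of the largest lag.
We lower this power to $1+\delta$, which is optimal, and replace the largest lag by local penalties that measure how the lag windows overlap.
For every pattern of nonrandom lags and moment bounds, the resulting condition is exact: whenever it fails, there is a counterexample.
The result follows from a stable CLT, in ordinary and functional form, that allows random lags and assumes only a weighted Lindeberg condition and a convergent, asymptotically monotone variance.
This CLT contains both the martingale CLT and Janson's CLT for $m$-dependent arrays.
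We show that monotonicity cannot be omitted and that the Lyapunov theorem is false for every $\delta>2$, even at lag one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Randomization-based analyses of time series experiments estimate the effect of a treatment on an outcome recorded $p$ periods later \citep{BS19,BRS21}.
Suppose, for instance, that a platform randomizes its pricing rule every hour and asks how the rule affects demand a day later.
The estimation error for hour $k$ is determined at hour $k$, but it has mean zero only given the history up to hour $k-p-1$.
The errors are therefore not martingale differences, and their covariances contribute to the limiting variance.

\citet{DH26} (hereafter, DH) call such variates \emph{lag martingale differences} and develop their stable limit theory.
Let $X_{nk}$ have lag $p_{nk}$, and put $p_n=\max_kp_{nk}$.
Theorems 1, 3, and 4 of DH place assumptions on the bracket of an auxiliary martingale.
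Their Theorem 2, on which their applications rest, involves only the original variates.
It gives a stable mixed Gaussian limit for the row sums if a sum of neighboring conditional covariances converges and
\begin{equation}\label{eq:DH}
(p_n+1)^{3+3\delta/2}\sum_k\E\|X_{nk}\|^{2+\delta}\to0\qquad\text{for some }\delta\in(0,2].
\end{equation}
For $n$ bounded variates scaled by $n^{-1/2}$, this permits $p_n=o(n^{1/6})$.
It also charges every variate for the longest lag in its row.

We determine what should replace \eqref{eq:DH}. Our contributions are as follows.
\begin{enumerate}
\item[(i)] Theorem \ref{thm:basic} is a stable CLT under a weighted conditional Lindeberg condition, with lags that may be random. Its extra hypothesis is that the running sum of conditional covariances is asymptotically nondecreasing. This is necessary and sufficient for that sum to track the martingale bracket. The theorem includes a functional CLT, which DH left open.
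\item[(ii)] Theorem \ref{thm:moment} gives a moment condition under which monotonicity is automatic. In particular, Theorem 2 of DH holds with $(p_n+1)^{1+\delta}$ in \eqref{eq:DH}, which permits $p_n=o(n^{1/3})$ in the example above. A Berry--Esseen bound follows from the same estimate.
\item[(iii)] Theorem \ref{thm:exact} shows that our weighted Lyapunov condition cannot be improved for any nonrandom lag pattern and any moment bounds. Proposition \ref{prop:counter} shows that the monotonicity hypothesis, the restriction $\delta\le2$, and the threshold $n^{1/3}$ are all needed.
\end{enumerate}

Our proofs use martingale approximation \citep{Gordin69}.
As in \citet{Janson21}, we take the martingale of conditional expectations of the row sum and truncate at a level inversely proportional to the amount of dependence.
The main task is to compare the bracket of this martingale with the covariance sum.
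DH do so through the law of total covariance, bounding on the order of $p_n^3$ martingales separately.
We use the same law to write the discrepancy as one martingale with small jumps, plus a negligible term.
Our weights are similar in spirit to the fractional covers of \citet{Janson04}.

The closest results outside DH concern $m_n$-dependent arrays.
Improving on \citet{Berk73} and \citet{RW00}, \citet[Theorem 1.4]{Janson21} proved that centered $m_n$-dependent rows ($m_n\ge1$) whose sums have variance one obey the CLT if
\begin{equation}\label{eq:Janson}
m_n\sum_k\E\big(X_{nk}^21\{m_n|X_{nk}|>\epsilon\}\big)\to0\qquad\text{for all }\epsilon>0.
\end{equation}
Thus the power $1+\delta$ was known under $m_n$-dependence, and there it works for all $\delta>0$.
Janson's proof uses independence of the past and the distant future, which adaptive experiments lack.
We recover his theorem in Section \ref{sec:nonrandom}.
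Mixingale and projective CLTs \citep{McLeish77,MPU19} allow dependence of infinite range but control its decay uniformly across rows, so they address a different regime from diverging lags.
\citet{Zeng26} treat a fixed lag in switchback experiments by blocking.

Section \ref{sec:arrays} defines the arrays, and Section \ref{sec:basic} proves the basic CLT.
Section \ref{sec:sufficient} gives sufficient conditions, whose sharpness is the subject of Section \ref{sec:sharp}.
Section \ref{sec:application} returns to causal inference, and Section \ref{sec:conclusion} concludes.

\section{Lag Martingale Difference Arrays with Random Lags}\label{sec:arrays}

Let $k_n\ge n$ be nondecreasing integers, and let $(\X_{nt})_{0\le t\le k_n}$, $n\ge1$, be filtrations on one probability space.
As in DH, put $\G=\sigma(\bigcup_n\bigcap_{m\ge n}\X_{m,k_n})$.
Convergence is $\G$-\emph{stable} if it holds in distribution under $P(\cdot\mid A)$ for every $A\in\G$ with $P(A)>0$.
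The dimension $d$ is fixed, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $Z_d$ is a standard Gaussian vector independent of $\G$.
Constants $C$ depend at most on $d$ and $\delta$.

\begin{definition}[Lag martingale difference array]\label{def:array}
For each $k$ in a finite set $\K_n$, let $0\le\sigma_{nk}<\tau_{nk}\le k_n$ be stopping times.
Square-integrable vectors $X_{nk}\in\R^d$ form a \emph{lag martingale difference array} with \emph{windows} $I_{nk}=\{\sigma_{nk}+1,\dots,\tau_{nk}\}$ if $X_{nk}$ is $\X_{n,\tau_{nk}}$-measurable and $\E(X_{nk}\mid\X_{n,\sigma_{nk}})=0$.
\end{definition}

A \emph{DH array} is the case $\K_n=\{s_n,\dots,k_n\}$ and $I_{nk}=\{k-p_{nk},\dots,k\}$ with nonrandom $p_{nk}$.
Within a row we often omit $n$, and we write $\E_\sigma$ for conditional expectation given $\X_\sigma$.
Define
\[
S_n(t)=\sum_k1\{\tau_k\le t\}X_k,\qquad
\Psi_n(t)=\sum_{j,k}1\{\sigma_j\vee\sigma_k<t\}\Cov(X_j,X_k\mid\X_{\sigma_j\vee\sigma_k}),
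\]
and put $\Xbar_n=S_n(k_n)$ and $\Psi_n=\Psi_n(k_n)$.
Pairs with disjoint windows contribute zero.
For a constant lag, $\Psi_n$ is the matrix $\overline\Psi_n$ that DH use in their application.
Their matrix for general lags is covered by Corollary \ref{cor:DH}.

\begin{definition}[Penalties]
\emph{Penalties} are $\X_{\sigma_k}$-measurable variables $w_k\in(0,\infty)$.
With $\lambda_k=1/w_k$, the \emph{overlap} at time $t$ is
\[
O_n(t)=\sum_k\lambda_k1\{t\in I_k\}.
\]
The penalties are \emph{normalized} if each $w_k$ is bounded and $O_n(t)\le1$ for all $t$.
\end{definition}

\begin{proposition}[Choices of penalty]\label{prop:penalties}
For a DH array, the penalties $w_k=p_n+1$ are normalized, and so are the smaller penalties $w_k=\max_{t\in I_k}\#\{j:t\in I_j\}$.
If $h$ is positive and nondecreasing, then $w_k=h(p_{nk})$ gives $O_n(t)\le\sum_{p\ge0}1/h(p)$.
\end{proposition}

\begin{proof}
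If $t\in I_k$, then $0\le k-t\le p_{nk}\le p_n$, which gives the first and third claims.
For the second, every window containing $t$ has a penalty at least equal to the number of such windows.
\end{proof}

For example, if one variate has lag $k_n-1$ and the others have lag zero, we may take $w_k=2$.

\section{Basic CLT}\label{sec:basic}

This section proves a stable CLT under the following conditions on the array and its penalties.
\begin{enumerate}
\item[\cond{O}] $\max_tO_n(t)=O_p(1)$.
\item[\cond{LB}] $\sum_k\E_{\sigma_k}\big(w_k\|X_k\|^21\{w_k\|X_k\|>\epsilon\}\big)\pto0$ for every $\epsilon>0$.
\item[\cond{AM}] $\max_{s\le t}u^\top\{\Psi_n(s)-\Psi_n(t)\}u\pto0$ for every $u\in\R^d$.
\item[\cond{V}] $\Psi_n\pto\Psi$ for a $\G$-measurable positive semidefinite matrix $\Psi$.
\end{enumerate}
Section \ref{sec:sufficient} shows that, given \cond{O}, both \cond{LB} and \cond{AM} follow from the moment-growth condition
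\begin{enumerate}
\item[\cond{MG}] $\sum_k\E_{\sigma_k}\big(w_k\|X_k\|^2\wedge w_k^3\|X_k\|^4\big)\pto0$.
\end{enumerate}

\subsection{Setup}

Write $\Delta_t=\E_t-\E_{t-1}$.
By optional sampling, $\E_tX_k=0$ on $\{t\le\sigma_k\}$ and $\E_tX_k=X_k$ on $\{t\ge\tau_k\}$.
Hence $\Delta_tX_k=0$ unless $t\in I_k$.
Note also that $\lambda_k1\{t\in I_k\}$ is $\X_{t-1}$-measurable and that bounded $\X_{\sigma_k}$-measurable multipliers of $X_k$ commute with $\Delta_t$.
Define
\[
M_t=\E_t\Xbar_n,\qquad D_t=M_t-M_{t-1}=\sum_k\Delta_tX_k,\qquad H_n(t)=\sum_{s=1}^t\E_{s-1}(D_sD_s^\top).
\]
Then $M_0=0$ and $M_{k_n}=\Xbar_n$.
The variates still in progress at time $t$ enter through
\[
R_t=\sum_k1\{\sigma_k<t<\tau_k\}X_k,\qquad V_t=\Var(R_t\mid\X_t),\qquad N_t=\sum_{s=1}^t(V_s-\E_{s-1}V_s).
\]
Here $V_0=V_{k_n}=0$, and $N$ is a martingale.

\begin{lemma}[Variance identity]\label{lem:identity}
For every $t$, we have $\Psi_n(t)=H_n(t)+V_t-N_t$.
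\end{lemma}

\begin{proof}
Let $U_t=\sum_k1\{\sigma_k<t\}X_k=S_n(t)+R_t$.
Then $\Var(U_t\mid\X_t)=V_t$ and $\E_tU_t=M_t$.
The indicators in $U_t$ and $U_{t-1}$ are $\X_{t-1}$-measurable, so
\begin{align*}
\Var(U_t\mid\X_{t-1})-V_{t-1}
&=\sum_{j,k}1\{\sigma_j\vee\sigma_k=t-1\}\Cov(X_j,X_k\mid\X_{t-1})\\
&=\Psi_n(t)-\Psi_n(t-1).
\end{align*}
By the law of total variance, $\Var(U_t\mid\X_{t-1})=\E_{t-1}V_t+\E_{t-1}(D_tD_t^\top)$.
Substitute and sum over time.
\end{proof}

Put $G_n(\epsilon)=\sum_kw_k\|X_k\|^21\{w_k\|X_k\|>\epsilon\}$.

\begin{lemma}[Overlap bounds]\label{lem:overlap}
For normalized penalties and $\epsilon>0$,
\begin{align}
\E\Big\|\sum_kX_k\Big\|^2&\le\sum_k\E(w_k\|X_k\|^2),\label{eq:L2}\\
\|M_t-S_n(t)\|^2+\tr V_t&\le\epsilon^2+\E_tG_n(\epsilon),\label{eq:open}\\
\sum_t\E\big(\|D_t\|^21\{\|D_t\|\ge4\epsilon\}\big)&\le4\,\E G_n(\epsilon).\label{eq:lind}
\end{align}
\end{lemma}

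\begin{proof}
The Cauchy--Schwarz inequality and $O_n(t)\le1$ give $\|D_t\|^2\le\sum_kw_k\|\Delta_tX_k\|^2$.
Summing over $t$ and using the orthogonality of martingale differences proves \eqref{eq:L2}.
Likewise,
\[
\|R_t\|^2\le\sum_k1\{t\in I_k\}w_k\|X_k\|^2\le\epsilon^2O_n(t)+G_n(\epsilon).
\]
Since $M_t-S_n(t)=\E_tR_t$, the left side of \eqref{eq:open} equals $\E_t\|R_t\|^2$, and \eqref{eq:open} follows.

Let $X_k'$ and $X_k''$ be $X_k1\{w_k\|X_k\|\le\epsilon\}$ and $X_k1\{w_k\|X_k\|>\epsilon\}$, each centered given $\X_{\sigma_k}$.
Both families have the original windows, and they split $D_t$ as $D_t'+D_t''$.
We have $\|D_t'\|\le2\epsilon O_n(t)\le2\epsilon$, while \eqref{eq:L2} gives $\sum_t\E\|D_t''\|^2\le\E G_n(\epsilon)$.
If $\|D_t\|\ge4\epsilon$, then $\|D_t\|\le2\|D_t''\|$. This proves \eqref{eq:lind}.
\end{proof}

If $\E G_n(\epsilon)\to0$ for all $\epsilon>0$, then \eqref{eq:open} and Doob's maximal inequality give
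\begin{equation}\label{eq:negligible}
\max_t\|M_t-S_n(t)\|\pto0,\qquad\max_t\|V_t\|\pto0.
\end{equation}
The next lemma reduces the general case to this one.

\begin{lemma}[Localization]\label{lem:local}
Assume \cond{O} and \cond{LB}.
There is an array with the same filtrations and windows, and with normalized penalties, for which $\E G_n(\epsilon)\to0$ for all $\epsilon>0$.
Its processes $S_n(\cdot)$, $\Psi_n(\cdot)$, and $H_n(\cdot)$ equal the original ones with probability tending to one.
If \cond{MG} also holds, we can arrange that the sum in \cond{MG} tends to zero in expectation.
\end{lemma}

\begin{proof}
Let $\ell_k=c_n\E_{\sigma_k}(w_k\|X_k\|^21\{w_k\|X_k\|>c_n^{-2}\})$.
Under \cond{MG}, add to $\ell_k$ the $k$th term of \cond{MG} multiplied by $c_n^3$.
If $1\le c_n\to\infty$ slowly enough, then $\sum_k\ell_k\pto0$.
Choose $\eta_n\downarrow0$ with $P(\sum_k\ell_k>\eta_n)\to0$.
Let $\rho$ be the first $t<k_n$ at which
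\[
O_n(t+1)>c_n/2\qquad\text{or}\qquad\sum_k\ell_k1\{\sigma_k\le t\}>\eta_n,
\]
with $\rho=k_n$ if there is none.
This is a stopping time, and $P(\rho=k_n)\to1$. Set
\[
\tilde X_k=X_k1\{\sigma_k<\rho\},\qquad\tilde\lambda_k=\frac{\lambda_k1\{\sigma_k<\rho\}}{c_n}+\frac1{2|\K_n|}.
\]
Because $\{\sigma_k<\rho\}\in\X_{\sigma_k}$, these define an array and penalties, and the three processes are unchanged at times $t\le\rho$.
A retained window that contains $t$ also contains $t\wedge\rho$, and $O_n(t\wedge\rho)\le c_n/2$.
Hence the new penalties are normalized.
Finally, $\tilde w_k\le c_nw_k$ on $\{\sigma_k<\rho\}$.
Once $c_n\ge1/\epsilon$, each expectation in the statement is therefore at most $\E\sum_k\ell_k1\{\sigma_k<\rho\}\le\eta_n$.
\end{proof}

\subsection{The Bracket Comparison}

A continuous martingale of finite variation is constant. We need a version of this classical fact for arrays.

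\begin{lemma}[Martingales with small jumps]\label{lem:small}
Let $(K_{nt})_{0\le t\le k_n}$ be real martingales starting at zero, and suppose that $J_n=\max_t|K_{nt}-K_{n,t-1}|$ satisfies $\E J_n\to0$.
Suppose also that $e_n=\max_t|K_{nt}-A_{nt}+B_{nt}|\pto0$, where $A_{nt}$ and $B_{nt}$ are nondecreasing in $t$, $B_{n0}=0$, and $B_{n,k_n}=O_p(1)$.
Then $\max_t|K_{nt}|\pto0$.
\end{lemma}

\begin{proof}
Fix $0<\eta<a<1$ and put $m=\lceil\eta^{-3/2}\rceil$.
Let $T_0=0$, and let $T_i$ be the first $t>T_{i-1}$ with $|K_t-K_{T_{i-1}}|\ge\eta$, or $k_n$ if there is none.
The martingale differences $\xi_i=K_{T_i}-K_{T_{i-1}}$ satisfy $|\xi_i|\le\eta+J_n$.
For $K^*=\max_{i\le m}|K_{T_i}|$, the inequality of \citet{Davis70} gives
\[
\E K^*\le C\,\E\Big(\sum_{i\le m}\xi_i^2\Big)^{1/2}\le C\sqrt m\,(\eta+\E J_n).
\]
On $\{T_m=k_n\}$ we have $\max_t|K_t|\le K^*+\eta$.
On $\{T_m<k_n\}$ each $|\xi_i|$ is at least $\eta$.
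The negative parts satisfy $\xi_i^-\le B_{T_i}-B_{T_{i-1}}+2e_n$, so on this event
\[
\eta^{-1/2}\le\sum_{i\le m}|\xi_i|=K_{T_m}+2\sum_{i\le m}\xi_i^-\le K^*+2B_{k_n}+4me_n.
\]
Consequently,
\[
\limsup_nP\big(\max_t|K_t|>2a\big)\le C\eta^{1/4}/a+\limsup_nP\big(2B_{k_n}\ge\eta^{-1/2}-2\big).
\]
Let $\eta\downarrow0$.
\end{proof}

\begin{proposition}[Bracket criterion]\label{prop:bracket}
Assume \cond{O}, \cond{LB}, and $\Psi_n=O_p(1)$.
Then $\max_t\|\Psi_n(t)-H_n(t)\|\pto0$ if and only if \cond{AM} holds.
\end{proposition}

\begin{proof}
Necessity holds because $u^\top H_n(t)u$ is nondecreasing.
For sufficiency, apply Lemma \ref{lem:local} and choose $\epsilon_n\downarrow0$ so slowly that $\E G_n(\epsilon_n)=o(\epsilon_n^2)$.
Put $g_t=\E_tG_n(\epsilon_n)$, and let $\rho$ be the first $t$ with $g_t>\epsilon_n^2$, or $k_n$ if there is none.
Doob's inequality gives $P(\rho=k_n)\to1$.

Fix a unit vector $u$ and let $K_t=u^\top N_{t\wedge\rho}u$.
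For $1\le t\le\rho$, inequality \eqref{eq:open} gives
\[
0\le u^\top V_tu\le2\epsilon_n^2+g_\rho,\qquad0\le\E_{t-1}(u^\top V_tu)\le\epsilon_n^2+g_{t-1}\le2\epsilon_n^2.
\]
The largest jump of $K$ thus has expectation at most $2\epsilon_n^2+\E G_n(\epsilon_n)\to0$.

Take $A_t=u^\top H_n(t)u$ and $B_t=\max_{s\le t}u^\top\Psi_n(s)u$.
By \cond{AM}, $B_t-u^\top\Psi_n(t)u\pto0$ uniformly in $t$; in particular, $B_{k_n}=O_p(1)$.
Lemma \ref{lem:identity} and \eqref{eq:negligible} now give $\max_t|K_t-A_t+B_t|\pto0$.
By Lemma \ref{lem:small}, $\max_t|u^\top N_tu|\pto0$.
Since $N_t$ is symmetric, polarization gives $\max_t\|N_t\|\pto0$.
Another use of Lemma \ref{lem:identity} and \eqref{eq:negligible} completes the proof.
\end{proof}

\subsection{Application of the Martingale CLT}

We use the following result, in the form quoted by DH.

\begin{externaltheorem}[\citealp{HL24}, Theorem 2.3]
Let $(D_{nt})$ be a square-integrable vector martingale difference array for $(\X_{nt})$.
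Suppose that $\sum_t\E_{t-1}(\|D_{nt}\|^21\{\|D_{nt}\|\ge\epsilon\})\pto0$ for all $\epsilon>0$ and that $\sum_t\E_{t-1}(D_{nt}D_{nt}^\top)\pto\Psi$, where $\Psi$ is $\G$-measurable.
Then $\sum_tD_{nt}\to\Psi^{1/2}Z_d$ $\G$-stably.
\end{externaltheorem}

\begin{theorem}[Weighted Lindeberg CLT]\label{thm:basic}
Let a lag martingale difference array satisfy \cond{O}, \cond{LB}, and \cond{AM}.
\begin{enumerate}
\item[\textup{(a)}] If \cond{V} holds, then $\Xbar_n\to\Psi^{1/2}Z_d$ $\G$-stably.
\item[\textup{(b)}] Suppose that $\Psi_n(\lfloor k_nv\rfloor)\pto\Psi(v)$ for each $v\in[0,1]$, where $\Psi(\cdot)$ is continuous and $\G$-measurable.
Then $S_n(\lfloor k_n\cdot\rfloor)$ converges $\G$-stably in $D([0,1],\R^d)$.
Given $\G$, the limit is a continuous centered Gaussian process with independent increments and variance $\Psi(v)$ at time $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:local}.
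Inequality \eqref{eq:lind} gives the Lindeberg condition for $(D_t)$, and Proposition \ref{prop:bracket} lets us replace $\Psi_n(\cdot)$ by $H_n(\cdot)$.
Since $\Xbar_n=\sum_tD_t$, part (a) follows from the martingale CLT.

For (b), it suffices by \eqref{eq:negligible} to treat $M_{\lfloor k_n\cdot\rfloor}$.
Given $0=v_0<\dots<v_l\le1$, apply the martingale CLT to the stacked vectors $(D_t1\{k_nv_{i-1}<t\le k_nv_i\})_{i\le l}$.
Their bracket converges to the block diagonal matrix with blocks $\Psi(v_i)-\Psi(v_{i-1})$, so the finite-dimensional distributions converge stably.

The nondecreasing processes $\tr H_n(\lfloor k_n\cdot\rfloor)$ have a continuous limit, so they converge uniformly in probability.
Square-integrable martingales starting at zero are tight when the traces of their predictable brackets are tight with continuous limit points \citep[Theorem VI.4.13]{JS03}.
All limit points of our martingales are continuous, because $\max_t\|D_t\|\pto0$ by \eqref{eq:lind}.
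Both properties persist under $P(\cdot\mid A)$ for $A\in\G$ with $P(A)>0$, which proves (b).
\end{proof}

For windows $I_k=\{k\}$ and $w_k=1$, conditions \cond{O} and \cond{AM} are trivial, and part (a) is the martingale CLT itself.
In part (b), \cond{AM} is automatic if the convergence is uniform and $\Psi(\cdot)$ has positive semidefinite increments.

\section{Sufficient Conditions}\label{sec:sufficient}

This section verifies \cond{AM} in two ways. The first restricts the randomness of the covariances, and the second restricts the size of the variates.

\subsection{Covariances Known in Advance}\label{sec:nonrandom}

\begin{lemma}\label{lem:nonrandom}
Suppose that the penalties are normalized, $\E G_n(\epsilon)\to0$ for all $\epsilon>0$, and every $\Psi_n(t)$ is $\X_{n0}$-measurable.
Then \cond{O}, \cond{LB}, and \cond{AM} hold.
\end{lemma}

\begin{proof}
Only \cond{AM} needs an argument.
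Lemma \ref{lem:identity} gives $\Psi_n(t)=\E_0H_n(t)+\E_0V_t$.
For $s\le t$ and $\|u\|=1$, it follows from \eqref{eq:open} that
\[
u^\top\{\Psi_n(s)-\Psi_n(t)\}u\le\E_0\tr V_s\le\epsilon^2+\E_0G_n(\epsilon).\qedhere
\]
\end{proof}

To recover Janson's theorem, give an $m_n$-dependent row its natural filtration, padding it with zeros if necessary.
Take $\sigma_k=(k-2m_n-1)\vee0$, $\tau_k=k$, and $w_k=2m_n+1$.
If $k-m_n\le j\le k$, then $(X_j,X_k)$ is independent of $\X_{\sigma_k}$.
If $j<k-m_n$, then the conditional and unconditional covariances both vanish.
Thus $\Psi_n(\cdot)$ is nonrandom and $\Psi_n=\Var(\Xbar_n)=1$.
Condition \eqref{eq:Janson} gives $\E G_n(\epsilon)\to0$, so Theorem \ref{thm:basic} applies.

\subsection{A Moment Bound for the Bracket Comparison}

Let $\phi(x)=x^2$ for $0\le x\le1$ and $\phi(x)=2x-1$ for $x>1$.
This function is convex and increasing, with $\phi(2x)\le4\phi(x)$, and
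\begin{equation}\label{eq:phi1}
x\wedge x^2\le\phi(x)\le2x\wedge x^2,\qquad\phi(x+y)\le2\phi(x)+2\phi(y)\le2x^2+4y.
\end{equation}
Since $\phi(x)/x$ is nondecreasing, for $c_j\ge0$ we also have
\begin{equation}\label{eq:phi2}
0\le x_j\le x\ \text{ and }\ \sum_jc_jx_j\le x\quad\Longrightarrow\quad\sum_jc_j\phi(x_j)\le\phi(x).
\end{equation}

\begin{lemma}[Sums over windows]\label{lem:phi}
Consider finitely many windows $\{\sigma_a+1,\dots,\tau_a\}$, where $\sigma_a=\tau_a$ is allowed, with normalized penalties $1/\lambda_a\ge1$.
Let $F_a$ be integrable $\X_{\tau_a}$-measurable matrices. Then
\[
\E\phi\Big(\Big\|\sum_a\lambda_a(F_a-\E_{\sigma_a}F_a)\Big\|\Big)\le8\sum_a\E\{\lambda_a\phi(\|F_a\|)\}.
\]
\end{lemma}

\begin{proof}
Let $F_a'$ and $F_a''$ be $F_a1\{\|F_a\|\le1\}$ and $F_a1\{\|F_a\|>1\}$, each centered given $\X_{\sigma_a}$.
By \eqref{eq:phi1}, the left side is at most $2\E\|\sum_a\lambda_aF_a'\|^2+4\E\|\sum_a\lambda_aF_a''\|$.
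Apply \eqref{eq:L2}, whose proof allows empty windows, to the first term and the triangle inequality to the second. This gives the bound
\[
2\sum_a\E\big(\lambda_a\|F_a\|^21\{\|F_a\|\le1\}\big)+8\sum_a\E\big(\lambda_a\|F_a\|1\{\|F_a\|>1\}\big),
\]
and \eqref{eq:phi1} finishes the proof.
\end{proof}

We apply this lemma to pairs of variates. The intersections $I_j\cap I_k$ are again windows, and the products $w_jw_k$ are again normalized penalties.

\begin{proposition}[Bracket moment bound]\label{prop:moment}
For normalized penalties,
\begin{equation}\label{eq:moment}
\E\phi\big(\|H_n(k_n)-\Psi_n\|\big)+\sum_t\E\phi(\|D_t\|^2)\le C\sum_k\E\big\{\lambda_k\phi(w_k^2\|X_k\|^2)\big\}.
\end{equation}
The same inequality holds with $\phi(x)$ replaced by $x^{1+\delta/2}$, for $\delta\in(0,2]$.
\end{proposition}

\begin{proof}
Put $Y_k=w_kX_k$ and
\[
F_{jk}=\sum_t\Delta_tY_j(\Delta_tY_k)^\top,\qquad Q_k=\sum_t\|\Delta_tY_k\|^2,\qquad Q_{kj}=\sum_{t\in I_j}\|\Delta_tY_k\|^2.
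\]
Only times in $I_j\cap I_k$ contribute to $F_{jk}$.
This window has stopping times $\sigma_{jk}=\sigma_j\vee\sigma_k$ and $\tau_{jk}=(\tau_j\wedge\tau_k)\vee\sigma_{jk}$.
Orthogonality of martingale differences gives $\E_{\sigma_{jk}}F_{jk}=w_jw_k\Cov(X_j,X_k\mid\X_{\sigma_{jk}})$. Therefore
\begin{equation}\label{eq:pairs}
\sum_tD_tD_t^\top-\Psi_n=\sum_{j,k}\lambda_j\lambda_k(F_{jk}-\E_{\sigma_{jk}}F_{jk}).
\end{equation}
The overlap of the pair windows at time $t$ is $O_n(t)^2\le1$.

We have $\|F_{jk}\|\le(Q_{kj}+Q_{jk})/2$ and $Q_{kj}\le Q_k$. Moreover,
$\sum_j\lambda_jQ_{kj}=\sum_tO_n(t)\|\Delta_tY_k\|^2\le Q_k$.
Convexity, symmetry, and \eqref{eq:phi2} give, pathwise,
\[
\sum_{j,k}\lambda_j\lambda_k\phi(\|F_{jk}\|)\le\sum_k\lambda_k\sum_j\lambda_j\phi(Q_{kj})\le\sum_k\lambda_k\phi(Q_k).
\]
Also $\|D_t\|^2\le\sum_{k:\,t\in I_k}\lambda_k\|\Delta_tY_k\|^2$, so convexity and \eqref{eq:phi2} give
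\[
\sum_t\phi(\|D_t\|^2)\le\sum_k\lambda_k\sum_t\phi(\|\Delta_tY_k\|^2)\le\sum_k\lambda_k\phi(Q_k).
\]
Apply Lemma \ref{lem:phi} to \eqref{eq:pairs}.
Apply it also to $\sum_tD_tD_t^\top-H_n(k_n)$, using the windows $\{t\}$ and unit penalties.
By \eqref{eq:phi1}, the left side of \eqref{eq:moment} is then at most $C\sum_k\E\{\lambda_k\phi(Q_k)\}$.

Split $Y_k=Y_k'+Y_k''$ by truncating at norm one and centering, as in Lemma \ref{lem:phi}.
Let $Q_k'$ and $Q_k''$ be the corresponding sums of squared increments.
Since $Q_k\le2Q_k'+2Q_k''$, we have $\phi(Q_k)\le8(Q_k')^2+8Q_k''$.
Burkholder's inequality $\E(\sum_t\|\Delta_tY\|^2)^2\le C\,\E\|Y\|^4$ \citep{Burkholder73}, applied to $Y=\lambda_k^{1/4}Y_k'$, yields
\[
\E\{\lambda_k(Q_k')^2\}\le C\,\E\big(\lambda_k\|Y_k\|^41\{\|Y_k\|\le1\}\big).
\]
Orthogonality yields $\E(\lambda_kQ_k'')\le\E(\lambda_k\|Y_k\|^21\{\|Y_k\|>1\})$.
Thus $\E\{\lambda_k\phi(Q_k)\}\le C\,\E\{\lambda_k\phi(\|Y_k\|^2)\}$, proving \eqref{eq:moment}.

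For the last claim, apply \eqref{eq:moment} to $X_k/\sqrt s$ for $s>0$.
If $\delta<2$, integrate using $\int_0^\infty\phi(x/s)s^{\delta/2}\,ds=c_\delta x^{1+\delta/2}$, where $0<c_\delta<\infty$.
If $\delta=2$, use $s^2\phi(x/s)\uparrow x^2$ as $s\to\infty$.
\end{proof}

\subsection{Moment-Growth CLTs}

\begin{theorem}[Moment-growth CLT]\label{thm:moment}
Conditions \cond{O} and \cond{MG} imply \cond{LB} and \cond{AM}, so both parts of Theorem \ref{thm:basic} apply.
In particular, $\Xbar_n\to\Psi^{1/2}Z_d$ $\G$-stably if \cond{O} and \cond{V} hold and, for some $\delta\in(0,2]$,
\begin{equation}\label{eq:lyap}
\sum_k\E\big(w_{nk}^{1+\delta}\|X_{nk}\|^{2+\delta}\big)\to0.
\end{equation}
\end{theorem}

\begin{proof}
For $0<\epsilon\le1$, $w>0$, and $x\ge0$,
\[
\epsilon^2wx^21\{wx>\epsilon\}\le wx^2\wedge w^3x^4\le w^{1+\delta}x^{2+\delta}.
\]
Hence \eqref{eq:lyap} implies \cond{MG}, and \cond{MG} implies \cond{LB}.
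After localization by Lemma \ref{lem:local}, the right side of \eqref{eq:moment} tends to zero by \eqref{eq:phi1}.
Lemma \ref{lem:identity} gives $N_{k_n}=H_n(k_n)-\Psi_n$, so $\E\|N_{k_n}\|\to0$ by Jensen's inequality.
Doob's inequality then gives $\max_t\|N_t\|\pto0$.
With \eqref{eq:negligible} and Lemma \ref{lem:identity}, we obtain $\max_t\|\Psi_n(t)-H_n(t)\|\pto0$, which implies \cond{AM}.
\end{proof}

For general lags, DH condition on slightly different $\sigma$-fields.
They construct nonrandom integers $0\le q_{nm}\le p_n$, nondecreasing in $m$, such that $q_{nm}\ge p_{n,m+q_{nm}}$ whenever $m+q_{nm}\le k_n$.
Put $b(k)=\min\{m\ge s_n:m+q_{nm}\ge k\}$, which is $k-i_{nk}$ in their notation.
Their equation (2) defines the matrix
\[
\Psi_n^{\mathrm{DH}}=\sum_{j,k}\Cov(X_j,X_k\mid\X_{b(j\vee k)-1}).
\]
The improvement holds with their variance hypothesis unchanged.

\begin{corollary}\label{cor:DH}
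Suppose that a DH array satisfies \cond{V} with $\Psi_n^{\mathrm{DH}}$ in place of $\Psi_n$ and that, for some $\delta\in(0,2]$,
\[
(p_n+1)^{1+\delta}\sum_k\E\|X_{nk}\|^{2+\delta}\to0.
\]
Then $\Xbar_n\to\Psi^{1/2}Z_d$ $\G$-stably.
\end{corollary}

\begin{proof}
Let $e_k=\E_{b(k)-1}X_k$.
The map $m\mapsto m+q_{nm}$ is strictly increasing.
If $k=m+q_{nm}$, then $b(k)=m\le k-p_{nk}$, so $e_k=0$.
Taking $s_n\le m\le k_n-p_n$ shows that at most $p_n$ of the $e_k$ are nonzero. Hence
\[
\E\Big\|\sum_ke_k\Big\|^{2+\delta}\le p_n^{1+\delta}\sum_k\E\|X_k\|^{2+\delta}\to0.
\]
The variates $X_k-e_k$ form a DH array with lags $k-b(k)\le p_n$.
Since $b$ is nondecreasing, the matrix $\Psi_n$ of this array is $\Psi_n^{\mathrm{DH}}$.
It satisfies \eqref{eq:lyap} with $w_k=p_n+1$, so Theorem \ref{thm:moment} applies.
\end{proof}

\begin{corollary}[Berry--Esseen bound]\label{cor:BE}
For $d=1$, $\delta\in(0,2]$, and normalized penalties,
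\[
\sup_x|P(\Xbar_n\le x)-\Phi(x)|\le C\Big\{\sum_k\E\big(w_k^{1+\delta}|X_k|^{2+\delta}\big)+\E|\Psi_n-1|^{1+\delta/2}\Big\}^{1/(3+\delta)},
\]
where $\Phi$ is the standard Gaussian distribution function.
\end{corollary}

\begin{proof}
The martingale inequality of \citet{HB70}, in the form given by \citet{Haeusler88}, bounds the left side by
\[
C\Big\{\sum_t\E|D_t|^{2+\delta}+\E|H_n(k_n)-1|^{1+\delta/2}\Big\}^{1/(3+\delta)}.
\]
Apply the last claim of Proposition \ref{prop:moment}.
\end{proof}

\citet{Haeusler88} showed that the exponent $1/(3+\delta)$ cannot be improved even at lag zero.

\section{Sharpness}\label{sec:sharp}

\subsection{An Exact Criterion for Given Lags and Moments}

Fix $\delta\in(0,2]$, nonrandom windows $I_{nk}$, and numbers $a_{nk}>0$.
Call an array \emph{admissible} if it has these windows and $\E\|X_{nk}\|^{2+\delta}\le a_{nk}$ for all $n$ and $k$.
Optimizing \eqref{eq:lyap} over the penalties gives
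\[
\Lambda_n=\min\Big\{\sum_ka_{nk}\lambda_k^{-1-\delta}:\ \lambda_k>0,\ \sum_{k:\,t\in I_{nk}}\lambda_k\le1\text{ for all }t\Big\}.
\]
The minimum is attained, since $\lambda_k\le1$ and the objective diverges as any $\lambda_k\downarrow0$.

\begin{theorem}[Exact criterion]\label{thm:exact}
If $\Lambda_n\to0$, then every admissible array satisfying \cond{V} has $\Xbar_n\to\Psi^{1/2}Z_d$ $\G$-stably.
If $\Lambda_n\not\to0$, then there are $c>0$ and an admissible scalar array such that, along a subsequence, $\Psi_n=c^2$ and $\Xbar_n\in c\mathbb Z$.
The CLT fails along this subsequence.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{thm:moment}.
For the second, choose $c>0$ such that $\Lambda_n\ge4c^{2+\delta}$ for infinitely many $n$, and fill the other rows with zeros.
Fix such an $n$ and a minimizer $(\lambda_k)$.
Because the constraints are linear, there are Lagrange multipliers $\nu_t\ge0$ with
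\[
a_k\lambda_k^{-2-\delta}=\sum_{t\in I_k}\nu_t,\qquad O_n(t)=1\text{ whenever }\nu_t>0.
\]
Multiplying the first equation by $\lambda_k$ and summing gives $\Lambda_n=\sum_t\nu_t$.
Thus $\mu_t=\nu_t/\Lambda_n$ defines a probability measure $\mu$, and $a_k=\Lambda_n\lambda_k^{2+\delta}\mu(I_k)$.

Let $\xi_t\in\{-1,0,1\}$ be independent with $P(\xi_t=1)=P(\xi_t=-1)=\mu_t/2$.
Use their natural filtration and put
\[
X_k=c\lambda_k\sum_{t\in I_k}\xi_t.
\]
The sum is an integer, so
\[
\E\Big|\sum_{t\in I_k}\xi_t\Big|^{2+\delta}\le\E\Big(\sum_{t\in I_k}\xi_t\Big)^4\le\mu(I_k)+3\mu(I_k)^2\le4\mu(I_k).
\]
Hence $\E|X_k|^{2+\delta}\le4c^{2+\delta}a_k/\Lambda_n\le a_k$. Finally, almost surely,
\[
\Xbar_n=c\sum_tO_n(t)\xi_t=c\sum_t\xi_t,\qquad\Psi_n=c^2\sum_tO_n(t)^2\mu_t=c^2.\qedhere
\]
\end{proof}

Penalties that depend only on lag lengths can be classified explicitly.

\begin{corollary}\label{cor:lags}
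Let $h$ be positive and nondecreasing on $\{0,1,\dots\}$, and let $\delta\in(0,2]$.
Consider DH arrays satisfying \cond{V}.
\begin{enumerate}
\item[\textup{(a)}] The condition $h(p_n)^{1+\delta}\sum_k\E\|X_{nk}\|^{2+\delta}\to0$ implies the stable CLT for all such arrays if and only if $\inf_ph(p)/(p+1)>0$.
\item[\textup{(b)}] The condition $\sum_kh(p_{nk})^{1+\delta}\E\|X_{nk}\|^{2+\delta}\to0$ does so if and only if $\sum_p1/h(p)<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition \ref{prop:penalties} and Theorem \ref{thm:moment}.
For necessity, let $\xi$ be a fair random sign, and let the filtration be trivial until $\xi$ is revealed.

In (a), choose strictly increasing $p_n\ge1$ with $h(p_n)/(p_n+1)\to0$.
Reveal $\xi$ at time $p_n+1$, and let $X_k=\xi/(p_n+1)$, with lag $p_n$, for $p_n+1\le k\le2p_n+1$.
The quantity in (a) equals $\{h(p_n)/(p_n+1)\}^{1+\delta}\to0$.

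In (b), suppose that $r_n=\sum_{p<n}1/h(p)\to\infty$.
Reveal $\xi$ at time one, and let $X_k=\xi/\{r_nh(k-1)\}$, with lag $k-1$, for $1\le k\le n$.
The quantity in (b) equals $r_n^{-1-\delta}\to0$.

In both cases $\Psi_n=1$ and $\Xbar_n=\xi$.
\end{proof}

The first example also has $\Psi_n^{\mathrm{DH}}=1$, so the power in Corollary \ref{cor:DH} is optimal.
By (b), if each variate is charged for its own lag, then $h(p)=p+1$ is insufficient, while $h(p)=(p+1)\log^{1+\epsilon}(p+2)$ suffices for any $\epsilon>0$.

\subsection{The Lindeberg Condition Alone Is Not Enough}

The next example starts from cancelling terms and repetition, two devices in \citet[Examples 5.1 and 5.2]{Janson21}.
We give the cancelling terms a random size. They then alter $\Psi_n$ without altering the row sum.

\begin{proposition}\label{prop:counter}
For any nondecreasing positive integers $h_n$, there is a scalar DH array with $k_n=(4n+2)h_n$ and constant lag $p_n=2h_n-1$ such that
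\[
\max_k|X_{nk}|\le\sqrt2\,n^{-1/4}/h_n,\qquad\Psi_n=\Psi_n^{\mathrm{DH}}=\Var(\Xbar_n)=1,
\]
but no subsequence of $\Xbar_n$ converges to a Gaussian law.
\end{proposition}

\begin{proof}
First let $h_n=1$ and $s_n=2$.
For $1\le i\le n$, reveal independent fair signs $\xi_i$, $\zeta_i$, and $\eta_i$ at times $3i$, $3i+1$, and $3n+2+i$, respectively.
Let $L_i=\xi_1+\dots+\xi_i$, and let $\nu$ be the first $i$ with $|L_i|\ge\sqrt n$, or $n$ if there is none.
Then $Y=L_\nu/(2\sqrt n)$ lies in $[-1,1]$ and has mean zero. Set
\[
X_{3i+1}=-X_{3i+2}=n^{-1/4}1\{i\le\nu,\ \xi_i=1\}\zeta_i,\qquad X_{3n+2+i}=\{(1+Y)/n\}^{1/2}\eta_i,
\]
and let all other variates be zero.
This array has lag one. The $i$th cancelling pair contributes to $\Psi_n$ the amount
\begin{align*}
&\Var(X_{3i+1}\mid\X_{3i-1})+\Var(X_{3i+2}\mid\X_{3i})+2\Cov(X_{3i+1},X_{3i+2}\mid\X_{3i})\\
&\qquad=\frac{1\{i\le\nu\}}{\sqrt n}\Big(\frac12-\frac{1+\xi_i}2\Big)=-\frac{1\{i\le\nu\}\xi_i}{2\sqrt n}.
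\end{align*}
These amounts sum to $-Y$.
The last $n$ variates contribute $1+Y$, and all other covariances vanish. Thus $\Psi_n=1$.

On the other hand, $\Xbar_n=\{(1+Y)/n\}^{1/2}\sum_i\eta_i$, which has variance one.
The quantity $\E L_\nu^2=\E\nu$ is at least $nP(\nu<n)$ and at least $nP(\nu=n)$.
Hence $\E Y^2\ge1/8$, and
\[
\E\Xbar_n^4=(1+\E Y^2)(3-2/n)\ge\tfrac98(3-2/n).
\]
The sixth moments are bounded, so every limit law has mean zero, variance one, and fourth moment greater than three.

For general $h=h_n$, use the filtration $\X_{\lceil s/h\rceil}$ and the variates $X_{\lceil s/h\rceil}/h$, for $2h\le s\le(4n+2)h$.
Since $\lceil(s-2h)/h\rceil=\lceil s/h\rceil-2$, the lag is $2h-1$, and both $\Xbar_n$ and $\Psi_n$ are unchanged.
The conditioning times in $\Psi_n$ and $\Psi_n^{\mathrm{DH}}$ differ only when both are below $2h$.
The filtration is trivial there, so the two agree.
\end{proof}

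With $w_k=p_n+1$, these arrays satisfy \cond{O}, \cond{LB}, and \cond{V}, so \cond{AM} cannot be removed from Theorem \ref{thm:basic}.
Taking $h_n=1$ gives $\sum_k\E|X_{nk}|^{2+\delta}=O(n^{(2-\delta)/4})$.
Hence Corollary \ref{cor:DH} is false for every $\delta>2$, whatever power of $p_n+1$ is used.
Taking $h_n=\lceil\sqrt n\rceil$ gives variates bounded by a constant times $k_n^{-1/2}$, with $p_n$ of order $k_n^{1/3}$.
Hence the sufficient rate $p_n=o(k_n^{1/3})$ cannot be relaxed to $O(k_n^{1/3})$, even for bounded variates.

\section{Application}\label{sec:application}

Consider a sequentially randomized experiment on one or more units.
Let $\X_{nt}$ be generated by the potential outcomes and all assignments through stage $t$.
Suppose that the assignment probabilities given this history are known and positive.
The error of an inverse-probability-weighted estimate of a lag-$p_n$ effect, completed at stage $t$, is then centered given $\X_{n,t-p_n-1}$ (DH, Appendix B).
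Let $W_{nt}$ be the sum of the $b_{nt}$ errors completed at stage $t$, and put $X_{nt}=W_{nt}/\sqrt{v_n}$ for constants $v_n>0$.

\begin{corollary}\label{cor:app}
Suppose that $\E\|W_{nt}\|^4=O(b_{nt}^2)$ uniformly, that \cond{V} holds, and that
\[
(p_n+1)^3\sum_tb_{nt}^2=o(v_n^2).
\]
Then $v_n^{-1/2}\sum_tW_{nt}\to\Psi^{1/2}Z_d$ $\G$-stably.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:moment} with $\delta=2$ and $w_{nt}=p_n+1$.
\end{proof}

For one unit observed over $n$ periods, $b_{nt}=1$.
If the variance scale is $v_n=n$, the corollary allows $p_n=o(n^{1/3})$, compared with $o(n^{1/6})$ under \eqref{eq:DH}.
If positive covariances raise the scale to $v_n=n(p_n+1)$, it allows every $p_n=o(n)$, compared with $o(n^{1/4})$.
For a panel with $v_n=\sum_tb_{nt}$, it suffices that $(p_n+1)^3\max_tb_{nt}=o(v_n)$, whereas the panel theorem of DH keeps the lag fixed.

Random windows arise when the treatment at time $k$ is applied to a job, such as a delivery, that ends at a stopping time $\tau_k$ influenced by later treatments.
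Suppose that the $k$th estimation error is determined at $\tau_k$ and centered given $\X_{n,k-1}$.
Suppose also that the $n$ errors have uniformly bounded fourth moments and satisfy \cond{V} after scaling by $n^{-1/2}$.
Theorem \ref{thm:moment} applies if the largest number of simultaneous jobs is $O_p(w_n)$ for constants $w_n=o(n^{1/3})$.
The durations of the jobs are otherwise unrestricted within the experiment.

\section{Conclusion}\label{sec:conclusion}

The cost of lags in the stable CLT is set by the overlap of their windows.
For nonrandom windows and moments of order at most four, Theorem \ref{thm:exact} identifies this cost exactly.
Under the weaker Lindeberg condition, the covariance sum can misstate the limiting variance, and Proposition \ref{prop:bracket} characterizes when it tracks the martingale bracket.

Two questions raised by DH are not addressed here.
In causal applications $\Psi_n$ depends on unobserved potential outcomes, so confidence intervals still require estimable variance bounds.
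An extension to continuous time also remains to be proved, although Definition \ref{def:array} has a direct analogue there.

\begin{thebibliography}{99}

\bibitem[Berk(1973)]{Berk73}
Berk, K.~N. (1973). A central limit theorem for $m$-dependent random variables with unbounded $m$. \emph{Annals of Probability}, 1:352--354.

\bibitem[Bojinov et~al.(2021)]{BRS21}
Bojinov, I., Rambachan, A., and Shephard, N. (2021). Panel experiments and dynamic causal effects: A finite population perspective. \emph{Quantitative Economics}, 12:1171--1196.

\bibitem[Bojinov and Shephard(2019)]{BS19}
Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: Exact randomization tests and trading. \emph{Journal of the American Statistical Association}, 114:1665--1682.

\bibitem[Burkholder(1973)]{Burkholder73}
Burkholder, D.~L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability}, 1:19--42.

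\bibitem[Davis(1970)]{Davis70}
Davis, B. (1970). On the integrability of the martingale square function. \emph{Israel Journal of Mathematics}, 8:187--190.

\bibitem[Dempsey and Huch(2026)]{DH26}
Dempsey, W. and Huch, E. (2026). Stable central limit theorems for discrete-time lag martingale difference arrays: Applications to dynamic causal inference. arXiv:2510.06524, version dated August 7, 2026.

\bibitem[Gordin(1969)]{Gordin69}
Gordin, M.~I. (1969). The central limit theorem for stationary processes. \emph{Doklady Akademii Nauk SSSR}, 188:739--741.

\bibitem[Haeusler(1988)]{Haeusler88}
Haeusler, E. (1988). On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. \emph{Annals of Probability}, 16:275--299.

\bibitem[H\"ausler and Luschgy(2024)]{HL24}
H\"ausler, E. and Luschgy, H. (2024). On stable central limit theorems for multivariate discrete-time martingales. Preprint.

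\bibitem[Heyde and Brown(1970)]{HB70}
Heyde, C.~C. and Brown, B.~M. (1970). On the departure from normality of a certain class of martingales. \emph{Annals of Mathematical Statistics}, 41:2161--2165.

\bibitem[Jacod and Shiryaev(2003)]{JS03}
Jacod, J. and Shiryaev, A.~N. (2003). \emph{Limit Theorems for Stochastic Processes}. Springer, second edition.

\bibitem[Janson(2004)]{Janson04}
Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24:234--248.

\bibitem[Janson(2021)]{Janson21}
Janson, S. (2021). A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

\bibitem[McLeish(1977)]{McLeish77}
McLeish, D.~L. (1977). On the invariance principle for nonstationary mixingales. \emph{Annals of Probability}, 5:616--621.

\bibitem[Merlev\`ede et~al.(2019)]{MPU19}
Merlev\`ede, F., Peligrad, M., and Utev, S. (2019). Functional CLT for martingale-like nonstationary dependent structures. \emph{Bernoulli}, 25:3203--3233.

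\bibitem[Romano and Wolf(2000)]{RW00}
Romano, J.~P. and Wolf, M. (2000). A more general central limit theorem for $m$-dependent random variables with unbounded $m$. \emph{Statistics \& Probability Letters}, 47:115--124.

\bibitem[Zeng et~al.(2026)]{Zeng26}
Zeng, Z., Adjaho, C., Bucarey, A., Qin, C., Zhang, R., Hoban, P., Johari, R., and Wager, S. (2026). Sequentially rerandomized switchback experiments. arXiv:2604.02489.

\end{thebibliography}
\end{document}
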